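\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An exchange proof of the primal-dual Gilbert--Varshamov bound for binary linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N(d,d^\perp)$ be the least length of a binary linear code with minimum distance at least $d$ and dual distance at least $d^\perp$. Matsumoto, Kurosawa, Itoh, Konno and Uyematsu bounded it from above by averaging over all codes of a given dimension. We prove their theorem without averaging. One new generator followed by one new parity check removes a word of low weight and creates none, and both vectors exist by the pigeonhole principle. The proof also needs a weaker hypothesis when $d,d^\perp\geq2$: a suitable $[n,m]$ code exists as soon as the Hamming balls of radii $d-1$ and $d^\perp-1$ have at most $2^{n-m}$ and $2^m$ points, respectively. This lowers each of their fourteen tabulated upper bounds by two to four.
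\end{abstract}

\section{Introduction}

The most elementary way to obtain a linear code with a given minimum distance is the greedy argument going back to Gilbert \cite{gilbert} and Varshamov \cite{varshamov}. As long as the balls around the codewords leave some vector uncovered, that vector can be adjoined to the code. This argument by itself says nothing about the dual code.

Cryptographic applications often need both distances to be large. For instance, Kurosawa and Satoh \cite{kurosawa} turn a binary linear code of length $n$, minimum distance at least $k+1$ and dual distance at least $\ell+1$ into a Boolean function of $2n$ variables satisfying the extended propagation criterion $EPC(\ell)$ of order $k$. This led Matsumoto et al.\ \cite{mkiku} to study $N(d,d^\perp)$, the least length of a binary linear code with minimum distance at least $d$ and dual distance at least $d^\perp$. Their existence theorem \cite[Theorem~7]{mkiku}, which we regard as the main theorem of that paper, says that there is such a code of length $n$ and dimension $m$ whenever
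\begin{equation}\label{eq:old}
\frac{2^m-1}{2^n-1}\sum_{i=1}^{d-1}\binom ni+
\frac{2^{n-m}-1}{2^n-1}\sum_{i=1}^{d^\perp-1}\binom ni<1.
\end{equation}

The proof in \cite{mkiku} has three stages. The action of the general linear group shows that all nonzero vectors lie in equally many $[n,m]$ codes. A double count determines the proportion of these codes. A union bound over the words of low weight then gives Eq.~(\ref{eq:old}). The simplest earlier proofs that we know for general $n$ and $m$ are versions of this argument. One can phrase it in terms of a random code, or average over Hamada's smaller ensemble \cite{hamada}, which is built from the companion matrix of a primitive polynomial. Random ensembles are also the source of codes with good duals in \cite{chen,brehm}. For small parameters, Kohnert \cite{kohnert} constructed such codes by computer.

In this paper, we show that no ensemble is needed. It is enough to take the greedy step twice, first in the code and then in its dual. The group action, the double count and the averaging over codes all disappear, and no lemma takes their place. The only estimate left is $|X+Y|\leq|X||Y|$. This is the sense in which our proof is simpler; the averaging proof, too, can be written briefly once the uniformity of the ensemble is granted. Our argument also proves more, since it requires only the two separate conditions
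\begin{equation}\label{eq:new}
\sum_{i=1}^{d-1}\binom ni<2^{n-m},\qquad
\sum_{i=1}^{d^\perp-1}\binom ni<2^{m},
\end{equation}
which follow from Eq.~(\ref{eq:old}) when $d,d^\perp\geq2$.

The closest earlier argument that we know comes from finite geometry. Adriaensen, De Boeck and Denaux \cite{add} study sets of points and hyperplanes that block all subspaces of a given dimension. For binary codes with $n=2m$, their Lemma~4.2 gives the required code when the two sums in Eq.~(\ref{eq:new}) total less than $3\cdot2^{m-1}$. In general, neither that condition nor Eq.~(\ref{eq:new}) implies the other. Their proof is local, as ours is. It starts from a subspace blocked by a single point and counts over its hyperplanes that miss the point, using a bound of Metsch. Removing words of low weight by an extra parity check is classical expurgation. Yuan and Zhu \cite{yuan} and Saglam \cite{saglam} recently combined it with random coding to improve the ordinary Gilbert--Varshamov bound for linear codes. We use none of these results.

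Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:up} contains the whole proof of the upper bound. Section~\ref{sec:low} gives a direct proof of the companion Hamming-type lower bound of \cite{mkiku}, followed by numerical examples. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Throughout, $n\geq1$ and $0\leq m\leq n$. An $[n,m]$ code is an $m$-dimensional subspace of $GF(2)^n$. It is an $[n,m,d]$ code if it has no nonzero word of weight less than $d$. For sets of vectors $X$ and $Y$, we write $X+Y=\{x+y\mid x\in X,\ y\in Y\}$. Thus $|X+Y|\leq|X||Y|$, and $u\notin X+Y$ means that the translate $X+u$ is disjoint from $Y$.

\subsection{Dual Codes}

The dual $C^\perp$ consists of the vectors $w$ with $w\cdot c=0$ for every $c\in C$, and its minimum distance is the dual distance of $C$. As usual, $\dim C^\perp=n-\dim C$, $(C^\perp)^\perp=C$, and taking duals reverses inclusions.

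\section{Upper Bound}\label{sec:up}

Weights play no part in the argument, so we state it for arbitrary sets of forbidden words.

\begin{theorem}\label{th:main}
Let $A$ and $B$ be sets of nonzero vectors in $GF(2)^n$ with $|A|<2^{n-m}$ and $|B|<2^m$. Then there is an $[n,m]$ code $C$ with $C\cap A=\emptyset$ and $C^\perp\cap B=\emptyset$.
\end{theorem}

\begin{IEEEproof}
Choose an $[n,m]$ code $C$ minimizing $|C\cap A|+|C^\perp\cap B|$, and suppose that the minimum is positive. By the symmetry between $(C,A,m)$ and $(C^\perp,B,n-m)$, we may assume that there is a word $v\in C\cap A$.

\emph{Add a generator.} Since $|C+A|<2^n$, there is a vector $u\notin C+A$. In particular, $u\notin C+v=C$. So $D=C\cup(C+u)$ has dimension $m+1$, and $D\cap A=C\cap A$.

\emph{Add a parity check.} Since $|D^\perp+B|<2^{n-1}$, one of the $2^{n-1}$ vectors $w$ with $w\cdot v=1$ lies outside $D^\perp+B$. As $v\in D$, we have $w\notin D^\perp$. So $E=D^\perp\cup(D^\perp+w)$ has dimension $n-m$, and $E\cap B=D^\perp\cap B\subseteq C^\perp\cap B$.

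The $[n,m]$ code $E^\perp$ lies in $D$ and misses $v$. Hence it has fewer words in $A$ than $C$ has, while its dual $E$ has no more words in $B$ than $C^\perp$ has. This contradicts the choice of $C$.
\end{IEEEproof}

The theorem of Matsumoto et al.\ is the second case of the following corollary.

\begin{corollary}\label{cor:gv}
Let $d$ and $d^\perp$ be positive integers. If Eq.~(\ref{eq:new}) or Eq.~(\ref{eq:old}) holds, then there is a binary $[n,m,d]$ code with dual distance at least $d^\perp$, and hence $N(d,d^\perp)\leq n$.
\end{corollary}

\begin{IEEEproof}
Let $A$ and $B$ consist of the nonzero vectors of weight less than $d$ and $d^\perp$, respectively. Then Eq.~(\ref{eq:new}) is the hypothesis of Theorem~\ref{th:main}, while Eq.~(\ref{eq:old}) can be rewritten as
\[
(2^m-1)(|A|-2^{n-m})+(2^{n-m}-1)(|B|-1)<0.
\]
If $d,d^\perp\geq2$, both sets are nonempty. The inequality then forces $|A|<2^{n-m}$, and by symmetry $|B|<2^m$, so Theorem~\ref{th:main} applies.

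If, say, $d^\perp=1$, there is no condition on the dual, and the ordinary greedy argument suffices. The case $m=0$ is trivial. For $m\geq1$, Eq.~(\ref{eq:old}) gives
\[
|A|<2^{n-m}+\frac{2^{n-m}-1}{2^m-1}\leq2^{n-m+1}-1.
\]
So for every code $C$ of dimension less than $m$, some vector lies outside $C+(A\cup\{0\})$. Starting from $\{0\}$, adjoin such a vector $m$ times.
\end{IEEEproof}

\begin{remark}
Equation~(\ref{eq:new}) covers parameters for which the averaging proof fails. It holds for $n=14$, $m=7$ and $d=d^\perp=3$, because $105<128$. The left side of Eq.~(\ref{eq:old}), which is the average number of forbidden words in a code and its dual, is then $210/129>1$.
\end{remark}

\begin{remark}
For $1\leq m\leq n-1$, neither strict inequality in Theorem~\ref{th:main} can be relaxed to allow equality. Put $j=n-m+1$. Let $A$ consist of the $2^{n-m}$ vectors whose last $1$ is in position $j$, and $B$ of the $2^{m-1}$ vectors whose first $1$ is in position $j$. Let $H$ be a parity check matrix of any code $C$. If column $j$ of $H$ lies in the span of the earlier columns, then $C$ meets $A$. Otherwise some combination of the rows of $H$ is $0$ before position $j$ and $1$ at position $j$, so $C^\perp$ meets $B$. The other inequality is handled by symmetry. This example is a coordinate form of the binary ones in \cite[Construction~1.4 and Remark~3.2]{add}.
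\end{remark}

\section{Lower Bound}\label{sec:low}

\subsection{Bound based on packing}

The Hamming-type bound in \cite[Theorem~15 and Corollary~16]{mkiku} is deduced there from a theorem of Alon, Babai and Itai \cite{alon} on random variables with limited independence. We record that the classical packing argument, in Delsarte's code--anticode form \cite{delsarte}, is enough. No novelty is claimed for this proof.

\begin{definition}
For $d\geq1$ and $t=\lfloor(d-1)/2\rfloor$, let
\[
L(n,d)=\sum_{i=0}^{t}\binom ni+
\begin{cases}
0&\text{if $d$ is odd},\\
\binom{n-1}{t}&\text{if $d$ is even}.
\end{cases}
\]
\end{definition}

\begin{proposition}
Every binary $[n,m,d]$ code satisfies $L(n,d)\leq2^{n-m}$. If its dual distance is at least $d^\perp$, then $L(n,d)\,L(n,d^\perp)\leq2^n$.
\end{proposition}

\begin{IEEEproof}
Take all vectors of weight at most $t$ and, if $d$ is even, also those of weight $t+1$ that end in $1$. Any two of these $L(n,d)$ vectors differ in at most $d-1$ positions, so they lie in different cosets of the code. There are $2^{n-m}$ cosets, which proves the first claim. Multiplying by the same bound for the dual code proves the second.
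\end{IEEEproof}

\subsection{Numerical Examples}

Table~\ref{tab} compares the two upper bounds for the fourteen pairs $(d,d^\perp)$ tabulated in \cite{mkiku}. The true values and the earlier bounds are quoted from that paper. Each new entry $n$ comes with a dimension $m$ and the two sums $|A|$ and $|B|$, so that it can be checked directly against Eq.~(\ref{eq:new}). The gain is between two and four in every row.

\begin{table}[t]
\caption{True values of $N(d,d^\perp)$ and the two upper bounds}\label{tab}
\centering
\begin{tabular}{|c|c||c||c||c|c|r|r|}\hline
 & & true & bound & \multicolumn{4}{c|}{bound from Eq.~(\ref{eq:new})}\\\cline{5-8}
$d$&$d^\perp$&value&in \cite{mkiku}&$n$&$m$&$|A|$&$|B|$\\\hline\hline
3&3&6&17&\textbf{14}&7&105&105\\
4&3&7&21&\textbf{18}&8&987&171\\
4&4&8&25&\textbf{22}&11&1793&1793\\
5&3&11&24&\textbf{21}&8&7546&231\\
5&4&13&29&\textbf{27}&12&20853&3303\\
5&5&16&34&\textbf{30}&15&31930&31930\\
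6&3&12&28&\textbf{26}&9&83681&351\\
6&4&14&33&\textbf{31}&13&206367&4991\\
6&5&17&38&\textbf{35}&16&384167&59535\\
6&6&18&42&\textbf{40}&20&760098&760098\\
7&3&14&31&\textbf{28}&9&499177&406\\
7&4&15&37&\textbf{34}&13&1676115&6579\\
8&3&15&35&\textbf{31}&9&3572223&496\\
8&4&16&40&\textbf{38}&14&15965871&9177\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

We proved the primal-dual existence theorem of Matsumoto et al., for all of its parameters, by adding one generator and one parity check to a single extremal code. The proof shows that the volume conditions on a binary code and on its dual may be imposed separately. We have not revisited the Griesmer, Singleton and linear programming bounds of \cite{mkiku}, or its exhaustive search. The improved upper bound is still far from the true values in Table~\ref{tab}, so it does not settle the problem, raised in \cite{mkiku}, of finding a tight one.

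\end{document}
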